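# Optimal Convergence under the α-β-Condition: a 1/K Rate without Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

The α-β-condition of Islamov, Ajroldi, Orvieto and Lucchi describes training losses that may have saddle points and spurious minima. Their main theorem shows that SGD approaches a neighbourhood of the optimal value at the rate $K^{-1/2}$. We improve both the neighbourhood and the rate. Let $\theta=\alpha-\beta$, and let $\Phi$ be half the size of their neighbourhood. If the minimizer is unique and $\theta\neq1$, taking two gradients of the same sample in each step cancels the sampling noise and gives error $\Phi+O(1/K)$. For small $\theta$, the coefficient of $1/K$ also drops from $\theta^{-2}$ to $\theta^{-1}$. We prove matching lower bounds for randomized first-order algorithms. We also show that $\theta=1$ is a true exception, and that no stepsize or momentum rule gives SGD the new rate. For arbitrary sets of minimizers the level $\Phi$ is still attainable but the $1/K$ rate is not. Under interpolation we improve $\theta^{-2}$ to $\theta^{-4/3}$ for arbitrary sets of minimizers.

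## 1 Introduction

Global guarantees for training non-convex models usually rest on conditions that make every stationary point optimal. Islamov et al. [1] avoid this restriction with the α-β-condition, an inequality imposed on the loss of each sample, which they test on a broad range of architectures. The price is that convergence holds only up to a non-vanishing error.

Let $\sigma^2$ be the interpolation error, $L$ the smoothness constant, and $R$ the initial distance to the minimizers. Put

$$\theta=\alpha-\beta,\qquad \kappa=1-\theta,\qquad \Phi=\frac{\beta\sigma^2}{\theta}.$$

Theorem 1 of [1] states that SGD with stepsize $\gamma\le\theta/(2L)$ satisfies

$$\min_{k<K}\mathbb E[f(x^k)-f^*]\le 2\Phi+\frac{R^2}{\gamma\theta K}+\frac{2L\gamma}{\theta}\sigma^2. \tag{1}$$

The last term is the usual cost of sampling noise, and it limits the rate to $K^{-1/2}$. The proof of (1), however, needs the condition only on average over the samples. We apply the condition at a point that depends on the sampled loss, and find that it then pays for the noise.

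Our contributions are as follows.

1. For a unique minimizer, and more generally for a common reference minimizer, we prove the bound $\Phi+4LR^2/(\theta\kappa^2K)$. It needs no interpolation and does not depend on the number of samples (Theorem 1).
2. For arbitrary sets of minimizers, we replace $2\Phi$ by $\Phi$ as the limiting error of SGD (Theorem 2). We also improve the dependence on $\theta$ under interpolation (Theorem 3).
3. We prove that the level $\Phi$ and the new rate are optimal, and that the new rate fails for $\theta=1$ and for general sets of minimizers (Theorem 4).
4. We prove that none of the optimizers analyzed in [1] attains the new rate, however it is tuned (Theorem 5).

## 2 Related work

**Table 1.** Bounds on the expected error with tuned stepsizes. Universal constants are omitted from the vanishing terms only.

| Result | Minimizers | Bound |
|---|---|---|
| [1, Theorem 1] | arbitrary | $2\Phi+\frac{LR^2}{\theta^2K}+\frac1\theta\sqrt{\frac{LR^2\sigma^2}{K}}$ |
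| **Theorem 1** | unique, or with an anchor | $\Phi+\frac{LR^2}{\theta(1-\theta)^2K}$ |
| **Theorem 2** | arbitrary | $\Phi+\frac{LR^2}{\theta^2K}+\frac1\theta\sqrt{\frac{LR^2(\Phi+\sigma^2)}{K}}$ |
| **Theorem 3** | arbitrary, $\sigma=0$ | $\frac{LR^2}{\theta^{4/3}K}$ |

### 2.1 Rates for structured non-convex functions

The α-β-condition is related to quasar-convexity [2] and to the aiming condition [3]. The closest later work is that of Riabinin, Khaled and Richtárik [4], whose parametric assumption contains it. In this case their stochastic bound is at best $2\Phi+\sigma^2+O(LR^2/(\theta^2K))$.

For quasar-convex objectives with uniformly bounded gradient variance, Jin [5] bounds the error of SGD by a $1/(\theta K)$ term plus a $K^{-1/2}$ noise term. Saad, Lee and Orabona [6] show that the noise term is unavoidable for general noisy oracles. Their oracle need not come from losses that satisfy a per-sample condition, so there is no conflict with Theorem 1. Accelerated rates and deterministic lower bounds for exact gradients appear in [7].

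### 2.2 Origins of the techniques

**Algorithms.** The update in Theorem 1 is known. With a descent lookahead it is the extragradient method [8], with one sample for both gradients [9] and two stepsizes [10]. With an ascent lookahead it is unnormalized sharpness-aware minimization [11, 12]. To our knowledge, the cancellation of noise under the α-β-condition is new. Theorem 3 uses the debiasing device of Rhee and Glynn [13].

**Lower bounds.** We use chain functions in the style of [14, 7], and we hide them at random as in [15, 14]. A well that is hard to locate also appears in [6]. The additional task here is to make every component satisfy the condition while keeping the level $\Phi$ exact.

## 3 The α-β-condition

**Setting.** We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. The set $\mathcal S$ of minimizers is nonempty, $f^*=\min f$, and each $f_i^*=\min f_i$ is finite. The interpolation error is $\sigma^2=f^*-\frac1n\sum_if_i^*$.

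**Definition 1** ([1]). Let $\alpha>\beta>0$. The α-β-condition holds if every $x$ has a nearest point $x_p\in\mathcal S$ such that, for all $i$,

$$\langle\nabla f_i(x),x-x_p\rangle\ge\alpha\big(f_i(x)-f_i(x_p)\big)-\beta\big(f_i(x)-f_i^*\big). \tag{2}$$

**Definition 2.** A point $x^*\in\mathcal S$ is an *anchor* if (2) holds with $x_p=x^*$ for all $x$ and $i$.

If the minimizer is unique, the two definitions coincide. Anchors also occur when it is not. The arguments given for the examples in [1] rely on $x_p$ being a minimizer but not on its being nearest, and the experiments there use one reference point per run.

Only the range $\theta\le2$ is of interest, and we assume it from Section 4 on.

**Proposition 1.** *If Definition 1 holds with $\theta>2$ and $\nabla f$ is Lipschitz, then $f-f^*\le\Phi$ everywhere.*

## 4 Theoretical convergence of algorithms

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz.

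Unless stated otherwise, the indices $i_k$ are independent and uniform. The output $\hat x$ is uniform on $\{x^0,\dots,x^{K-1}\}$, so our bounds also control the left side of (1). The proofs are in Appendix A.

### 4.1 Convergence with an anchor

**Convergence of the lookahead method.** Consider the update

$$\tilde x^k=x^k-\eta\nabla f_{i_k}(x^k),\qquad x^{k+1}=x^k-\gamma\nabla f_{i_k}(\tilde x^k), \tag{3}$$

where $\eta$ may be negative.

**Theorem 1.** *Let Assumption 1 hold, let $x^*$ be an anchor, and let $\theta\ne1$. Choose $\eta$ with the sign of $\kappa$ such that $0<|\eta|\le|\kappa|/(4L)$, and let $0<\gamma\le2L\eta^2$. For every sequence of indices, the iterates (3) satisfy*

$$\sum_{k<K}\big(f_{i_k}(x^k)-f_{i_k}(x^*)\big)\le\frac\beta\theta\sum_{k<K}\big(f_{i_k}(x^*)-f_{i_k}^*\big)+\frac{\|x^0-x^*\|^2}{2\gamma\theta}.$$

*In particular, with random indices, $\eta=\kappa/(4L)$ and $\gamma=\kappa^2/(8L)$,*

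$$\mathbb E[f(\hat x)-f^*]\le\Phi+\frac{4L\|x^0-x^*\|^2}{\theta(1-\theta)^2K}.$$

Compared with (1), the non-vanishing term is halved and the noise term is gone. The reason is that the lookahead adds about $\eta\|\nabla f_i\|^2$ to the inner product in (2), while it costs about $\theta\eta\|\nabla f_i\|^2$ through the function value. If $\eta$ has the sign of $1-\theta$, the difference is positive and absorbs the squared length of the step.

For $\theta\le1/2$ one may take $\eta=1/(8L)$ and $\gamma=1/(32L)$. This gives $\Phi+16L\|x^0-x^*\|^2/(\theta K)$ without knowledge of $\alpha$, $\beta$, $\sigma$ or $K$.

### 4.2 Convergence for arbitrary sets of minimizers

Here $R=\operatorname{dist}(x^0,\mathcal S)$.

**Convergence of SGD.** A rearrangement of the argument in [1] already reaches the level $\Phi$.

**Theorem 2.** *Under Definition 1 and Assumption 1, SGD with $\gamma\le\theta/(2L)$ satisfies*

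$$\mathbb E[f(\hat x)-f^*]\le\Phi+\frac{R^2}{\gamma\theta K}+\frac{2L\gamma}\theta(\Phi+\sigma^2).$$

Since $2L\gamma/\theta\le1$, this implies (1).

**Convergence of the debiased flow method.** Let $X_j$ be the result of $2^j$ gradient steps of size $\gamma2^{-j}$ on $f_{i_k}$, started at $x^k$. Draw $j\ge1$ with probability $2\cdot3^{-j}$ and set

$$x^{k+1}=X_0+\tfrac12\,3^j(X_j-X_{j-1}). \tag{4}$$

One iteration uses at most six gradients in expectation.

**Theorem 3.** *Let Definition 1 and Assumption 1 hold, and let each $f_i$ be constant on $\mathcal S$. For $\gamma\le\theta^{1/3}/(5L)$, method (4) satisfies*

$$\mathbb E[f(\hat x)-f^*]\le\Phi+\frac{R^2}{\gamma\theta K}+\Big(2L\gamma+\frac{28(L\gamma)^3}{\theta}\Big)(\Phi+\sigma^2).$$

The losses are automatically constant on $\mathcal S$ when $\sigma=0$. In that case we obtain $5LR^2/(\theta^{4/3}K)$, where (1) gives $2LR^2/(\theta^2K)$.

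## 5 Optimality of the rates

Fix $\alpha,\beta,L,R$ and $\sigma>0$. An *instance* is a problem, with any $n$ and $d$, that satisfies Definition 1 and Assumption 1, has interpolation error $\sigma^2$, and has $\operatorname{dist}(x^0,\mathcal S)\le R$. A *query* $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. Algorithms may be randomized, may choose $i$ and $x$ freely, and may output any point $\hat x$. They may know all the parameters, as well as $f^*$ and the $f_i^*$.

Below, $c>0$ is a small universal constant, and we assume $\Phi+\sigma^2\le cLR^2$. Some restriction on $\Phi$ is necessary, because $f(x^0)-f^*\le LR^2/2$. The proofs are in Appendix B.

**Theorem 4.** *For every algorithm that makes $K\ge1$ queries, the following hold.*

*(a) Some instance with a unique minimizer has*
$$\mathbb E[f(\hat x)-f^*]\ge\Phi+cLR^2\min\Big\{1,\frac1{\theta K}\Big\}.$$

*(b) If $|\kappa|\le1/2$, some instance with a unique minimizer has*
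$$\mathbb E[f(\hat x)-f^*]\ge\Phi+c\min\Big\{\frac{LR^2}{\kappa^2K},\sqrt{\frac{LR^2\Phi}K}\Big\}.$$

*(c) If $\theta\le1/2$, $\beta\ge1$, and $K$ is large enough in terms of the parameters, some instance with convex $\mathcal S$ has*
$$\mathbb E[f(\hat x)-f^*]\ge\Phi+\frac c\theta\sqrt{\frac{LR^2\min\{\Phi,\alpha^2\sigma^2\}}K}.$$

Here $1/\kappa^2=\infty$ if $\kappa=0$. Let $\mathcal E_K$ be the best worst-case expected error achievable with $K$ queries, and let $\asymp$ denote equality up to universal factors. Theorems 1, 2 and 4 give the following.

**Corollary 1.** *Let $K\ge\max\{2,1/\theta\}$, and suppose that $|\kappa|\ge1/2$ or $\beta\ge1$. Over instances with a unique minimizer,*

$$\mathcal E_K-\Phi\asymp\frac{LR^2}{\theta K}+\min\Big\{\frac{LR^2}{\kappa^2K},\sqrt{\frac{LR^2\Phi}K}\Big\}.$$

*Over all instances, if $\theta\le1/2$, $\alpha\theta\ge1$ and $K$ is large, then $\mathcal E_K-\Phi\asymp\theta^{-1}\sqrt{LR^2\Phi/K}$.*

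Finally, we examine the role of the second gradient in (3). A *single-call span method* picks $x^k\in x^0+\operatorname{span}\{\nabla f_{i_j}(x^j):j<k\}$ and then draws a fresh uniform index $i_k$. Its output lies in $x^0$ plus the span of all $K$ gradients. This class contains SGD, SPS$_{\max}$, NGN and AdaGrad-norm, along with their momentum and minibatch versions.

**Theorem 5.** *For every single-call span method, some instance with a unique minimizer has*

$$\mathbb E[f(\hat x)-f^*]\ge\Phi+c\min\Big\{LR^2,\ \frac{LR^2}{\theta^2K}+\frac1\theta\sqrt{\frac{LR^2\Phi}K}\Big\}.$$

For $\theta\le1/2$ and small $\varepsilon$, these methods therefore need $\Omega\big(\frac{LR^2}{\theta^2\varepsilon}(1+\frac\Phi\varepsilon)\big)$ gradients to reach $\Phi+\varepsilon$. Method (3) needs $O\big(\frac{LR^2}{\theta\varepsilon}\big)$.

## 6 Conclusion, potential extensions, and limitations

The optimal non-vanishing error under the α-β-condition is exactly $\Phi$. With a unique minimizer, it can be approached at the rate $1/K$ if and only if $\alpha-\beta\ne1$.

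For general $\mathcal S$, our bounds match only in the range given in Corollary 1, and we do not know whether the exponent $4/3$ is optimal. The lower bounds let $n$ and $d$ grow with $K$, so they leave room for variance reduction on small datasets. As in [1], the upper bounds do not cover the last iterate.

## Appendix A. Proofs of the upper bounds

Write $\ell_i=f_i-f_i^*$. The right side of (2) equals

$$\theta\big(f_i(x)-f_i(x_p)\big)-\beta\ell_i(x_p)=\theta\ell_i(x)-\alpha\ell_i(x_p).$$

The mean of $\ell_i(x)$ over $i$ is $f(x)-f^*+\sigma^2$. Smoothness gives $\|\nabla f_i\|^2\le2L\ell_i$. We also use the identity $\alpha\sigma^2=\theta(\Phi+\sigma^2)$.

### A.1 Proof of Proposition 1

Let $w=f-f^*-\Phi$. Averaging (2) gives $\langle\nabla f(x),x-x_p\rangle\ge\theta w(x)$.

Fix $s\in\mathcal S$ and $\varepsilon>0$. Since $w$ grows at most quadratically, $w(x)-\varepsilon\|x-s\|^\theta$ attains its maximum. At a maximizer, $\|\nabla f(x)\|=\varepsilon\theta\|x-s\|^{\theta-1}$ and $\|x-x_p\|\le\|x-s\|$. Hence $w(x)\le\varepsilon\|x-s\|^\theta$ there, and the maximum is nonpositive. Let $\varepsilon\to0$. ∎

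### A.2 Proof of Theorem 1

Drop the index $k$, and put $g=\nabla f_i(x)$ and $h=\nabla f_i(\tilde x)$. Since $L|\eta|\le1/4$, we have $\|h-g\|\le\|g\|/4$. Therefore

$$\langle h,g\rangle\ge\tfrac34\|g\|^2,\qquad\|h\|^2\le2\|g\|^2.$$

The smoothness upper bound on $f_i(x)$, expanded at $\tilde x$, gives

$$f_i(\tilde x)\ge f_i(x)-\eta\langle h,g\rangle-\tfrac12L\eta^2\|g\|^2.$$

Let $Z=\theta(f_i(x)-f_i(x^*))-\beta\ell_i(x^*)$. Applying (2) at $\tilde x$, we get

$$\begin{aligned}\langle h,x-x^*\rangle&=\langle h,\tilde x-x^*\rangle+\eta\langle h,g\rangle\\&\ge Z+\kappa\eta\langle h,g\rangle-\tfrac12\theta L\eta^2\|g\|^2\\&\ge Z+2L\eta^2\|g\|^2.\end{aligned}$$

The last step uses $\kappa\eta\ge4L\eta^2$ and $\theta\le2$. It follows that

$$\|x-\gamma h-x^*\|^2\le\|x-x^*\|^2-2\gamma Z-2\gamma(2L\eta^2-\gamma)\|g\|^2\le\|x-x^*\|^2-2\gamma Z.$$

Summing over $k$ proves the first claim. The second follows by taking expectations, since $i_k$ is independent of $x^k$. ∎

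### A.3 Proofs of Theorems 2 and 3

Let $d_k=\operatorname{dist}(x^k,\mathcal S)$, and let $\mathbb E_k$ denote expectation given $x^k$. Suppose that for some $0\le\omega\le\theta/2$,

$$\mathbb E_k\,d_{k+1}^2\le d_k^2-2\gamma\big[(\theta-\omega)(f(x^k)-f^*+\sigma^2)-\alpha\sigma^2\big]. \tag{5}$$

The bracket equals $(\theta-\omega)(f(x^k)-f^*-\Phi)-\omega(\Phi+\sigma^2)$. Summing over $k$ therefore gives

$$\mathbb E[f(\hat x)-f^*]\le\Phi+\frac{R^2}{\gamma\theta K}+\frac{2\omega}\theta(\Phi+\sigma^2).$$

It remains to prove (5) for each method.

**SGD.** Expanding $\|x^{k+1}-x_p^k\|^2$ gives

$$d_{k+1}^2\le d_k^2-2\gamma\big[\theta\ell_{i_k}(x^k)-\alpha\ell_{i_k}(x^k_p)\big]+2L\gamma^2\ell_{i_k}(x^k).$$

Thus (5) holds with $\omega=L\gamma$, which proves Theorem 2.

**Debiased flow.** Fix $i=i_k$. Let $\ell=\ell_i(x^k)$, and let $\delta_i$ be the value of $\ell_i$ on $\mathcal S$. Let $X(s)$ solve $\dot X=-\nabla f_i(X)$ with $X(0)=x^k$. Since $-2L\ell_i(X)\le\frac d{ds}\ell_i(X)\le0$, we have $(1-2Ls)\ell\le\ell_i(X(s))\le\ell$.

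The function $\operatorname{dist}(X(s),\mathcal S)^2$ is locally Lipschitz. At any time $s_0$ it is touched from above by $\|X(s)-X(s_0)_p\|^2$. By (2), its derivative is therefore at most $-2\theta\ell_i(X)+2\alpha\delta_i$ almost everywhere. Integrating gives

$$\operatorname{dist}(X(\gamma),\mathcal S)^2\le d_k^2-2\gamma\big[\theta(1-L\gamma)\ell-\alpha\delta_i\big].$$

The flow has speed at most $v=\sqrt{2L\ell}$, so an Euler step of size $h$ has local error at most $Lvh^2/2$. Errors are amplified by at most $e^{L\gamma}\le2$, which gives $\|X_j-X(\gamma)\|\le Lv\gamma^22^{-j}$. Given $i$, the update (4) consequently has mean $X(\gamma)$ and variance at most

$$\sum_{j\ge1}\frac{3^j}2\big(3Lv\gamma^22^{-j}\big)^2=27L^3\gamma^4\ell.$$

Comparing $x^{k+1}$ with a point of $\mathcal S$ nearest to $X(\gamma)$ bounds the conditional mean of $d_{k+1}^2$ by $\operatorname{dist}(X(\gamma),\mathcal S)^2$ plus this variance. Averaging over $i$ yields (5) with $\omega=\theta L\gamma+14(L\gamma)^3$. Finally, $\omega/\theta\le2^{1/3}/5+14/125<1/2$. This proves Theorem 3. ∎

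## Appendix B. Proofs of the lower bounds

For any parameters with $\Phi+\sigma^2\le1$, we build instances with $x^0=0$, $R=1$ and a universal smoothness constant $L_0$. The rescaling $f_i\mapsto(LR^2/L_0)f_i(\cdot/R)$ preserves $\alpha$ and $\beta$ and gives the general statements.

Every instance has $f^*=-\Phi$. The error in excess of $\Phi$ is then simply $f(\hat x)$.

### B.1 Building instances

Points are written $x=(y,z)$. The variable $z$ serves only to give each component the prescribed minimum. Let $M=\alpha/\beta$, so that $\Phi M=\Phi+\sigma^2$, and let $n'=\lceil4M\rceil$.

**Lemma 1.** *There are functions $m_l^\lambda:\mathbb R^{n'}\to[1/2,M]$, for $l\in[n']$, that are affine in $\lambda\in[0,1]$, have gradient and Hessian of norm at most $1$, and satisfy:*

1. *$m_l^\lambda(0)=1$, and $\frac1{n'}\sum_lm_l^\lambda(z)<1$ for $z\neq0$;*
2. *$\langle\nabla m_l^\lambda(z),z\rangle\le\theta(m_l^\lambda(z)-1/2)$;*
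3. *$\max m_l^\lambda=1+\lambda(M-1)$.*

*Proof.* Let $s_0^2=\log(4M)$. Take a smooth even $\zeta:\mathbb R\to[1,2M-1]$ that equals $1$ on $[-s_0,s_0]$, equals $2M-1$ for large $|s|$, and satisfies $s\zeta'(s)\le\theta\zeta(s)$. Such a function exists: let $\log\zeta$ grow with slope at most $\theta$ in $\log|s|$. Set

$$m_l^\lambda(z)=\tfrac12+\tfrac12\big(1-\lambda+\lambda\zeta(z_l)\big)\exp\Big(-\sum_{k\ne l}z_k^2\Big).$$

Properties 2 and 3 follow directly, as does property 1 when $\|z\|_\infty\le s_0$. If some $|z_k|>s_0$, the mean of $2m_l^\lambda-1$ is at most $(2M-1)(1/n'+e^{-s_0^2})<1$. A dilation of $z$ preserves all three properties and makes the derivatives small. ∎

Let $P\subseteq C\subseteq\{\|y\|\le10\}$ be nonempty closed convex sets. Let $p$ be the projection of $y$ onto $P$, and define

$$D=\operatorname{dist}(y,C),\qquad\Omega=\{D\le1/5\},\qquad\Gamma h=\langle\nabla h(x),x-(p,0)\rangle-\theta h(x).$$

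Since $p\in C$, we have $\langle\nabla D^2,y-p\rangle\ge2D^2$. Fix a smooth nonincreasing function $\chi$ of $D^2$ that equals $1$ for $D\le1/10$ and $0$ for $D\ge1/5$.

Call a function *regular* if, for $y\in\Omega$, its value, its gradient and the Lipschitz constant of its gradient are universally bounded. Bars denote averages over the components.

**Lemma 2.** *Let $B$, $W_i$ and $(1-B)q_i$, for $i\in[n]$, be regular functions of $y$, with $0\le B\le1$ and $B=1$ on $P$. Suppose that on $\Omega$:*

- *(G1) $\langle\nabla B,y-p\rangle\le0$, and $W_i-\Phi/2\le q_i$ where $0<B<1$.*
- *(G2) Where $B<1$, we have $q_i\ge-\Phi/4$ and $\Gamma q_i\ge-\alpha W_i(p)$.*
- *(G3) $\Gamma W_i+\theta\Phi/2\ge-\alpha W_i(p)$ and $2-\theta\ge-\alpha W_i(p)$.*
- *(G4) $W_i\ge-\sigma^2$, each $W_i$ vanishes somewhere on $P$, and $\bar W\ge0$ has zero set $P$.*

*Then for a universal constant $A$ and suitable $\lambda_i\in[0,1]$, the $nn'$ components*

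$$f_{il}=\chi\Big[(1-B)q_i+B\big(W_i-\Phi m_l^{\lambda_i}(z)\big)\Big]+(1-\chi)AD^2$$

*are $L_0$-smooth and satisfy Definition 1, with $\mathcal S=P\times\{0\}$, $f^*=-\Phi$ and $f_{il}^*=-\Phi-\sigma^2$. Moreover, $f\ge1$ if $y\notin\Omega$, and $f\ge\bar q$ if $y\in\Omega$ and $B(y)=0$.*

*Proof.* The bracket is regular. Choose $A\ge100$ so that the bracket is at most $A/100$ on $\Omega$. It is then at most $AD^2$ wherever $\chi<1$, which gives the final claim.

The function $f_{il}-AD^2$ is regular and vanishes together with its gradient on the boundary of $\Omega$ and beyond. This gives global smoothness.

The average $f$ is pointwise a convex combination of $\bar q\ge-\Phi/4$, $AD^2\ge0$ and $\bar W-\Phi\bar m\ge-\Phi$. The last of these equals $-\Phi$ exactly on $P\times\{0\}$, where $\chi=B=1$. This identifies $\mathcal S$ and $f^*$.

The minimum of $f_{il}$ is continuous in $\lambda_i$ and independent of $l$. By (G4), it is at least $-\Phi-\sigma^2$ at $\lambda_i=0$, and at most $-\Phi M=-\Phi-\sigma^2$ at $\lambda_i=1$. Choose $\lambda_i$ to give equality.

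With these minima, (2) reads $\Gamma f_{il}\ge-\alpha W_i(p)$. Each of the three pieces satisfies this inequality where its weight is positive:

- for $q_i$, this is (G2);
- for $W_i-\Phi m$, it follows from (G3) and $\Gamma(-\Phi m)\ge\theta\Phi/2$;
- for $AD^2$, it follows from (G3) and $\Gamma(AD^2)\ge(2-\theta)AD^2\ge2-\theta$.

For any weight function $w$,

$$\Gamma\big(wh_1+(1-w)h_2\big)=w\Gamma h_1+(1-w)\Gamma h_2+(h_1-h_2)\langle\nabla w,y-p\rangle.$$

The last term is nonnegative for $w=B$ by (G1), and for $w=\chi$ by the choice of $A$. ∎

**Instances with a unique minimizer.** Let $C$ be the ball of radius $10$, let $P=\{u\}$ for a unit vector $u$, and put $r=\|y-u\|$. Take $W_i=\Phi r^2$. Let $B$ be a fixed smooth nonincreasing function of $r$ that equals $1$ for $r\le1/4$ and $0$ for $r\ge1/2$.

Then $W_i(p)=0$ and $\Gamma W_i\ge0$. Also $W_i-\Phi/2\le-\Phi/4$ where $B>0$. Besides regularity, Lemma 2 therefore requires only

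$$q_i\ge-\Phi/4\quad\text{and}\quad\langle\nabla q_i,y-u\rangle\ge\theta q_i\qquad\text{on }\Omega\cap\{r\ge1/4\}. \tag{6}$$

### B.2 Hiding the minimizer

Let $y\in\mathbb R^{n\times T\times N}$, where $n=\lceil10^5K/T\rceil$, and put $\tau=(nT)^{-1/2}$. Draw independent uniform indices $J_{ij}\in[N]$ and abbreviate $y_{ij}=y_{i,j,J_{ij}}$. When $T=1$, we write $y_i$ for $y_{i1}$. Let $u$ be the unit vector with entries $\tau$ in these $nT$ positions, and let $t=\langle u,y\rangle$.

**Lemma 3.** *In Lemma 2, suppose that $C$ does not depend on $J$ and that $B=0$ for $t\le1/4$. Suppose also that, whenever $|y_{ij'}|\le\tau/100$ for all $j'\ge j$, the value and gradient of $q_i$ at $y$ are determined by $y$ and $J_{i1},\dots,J_{ij}$.*

*Then, with probability tending to $1$ as $N\to\infty$, uniformly over algorithms with $K$ queries, the output has $y\notin\Omega$ or satisfies*

$$t\le1/20,\qquad|y_{ij}|\le\tau/100\ \text{ for all but at most }K\text{ pairs }(i,j). \tag{7}$$

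*Proof.* Fix the algorithm's random seed and simulate the oracle as follows. On a query to $f_{il}$, reveal the first unrevealed index $J_{ij}$ of row $i$, if there is one. Answer with the value and gradient of $\chi q_i+(1-\chi)AD^2$, computed as if all previously unrevealed pairs had $|y_{ij'}|\le\tau/100$.

In this simulation, the unrevealed indices remain independent and uniform given the history. A point of $\Omega$ has norm at most $11$, so at most $(1100/\tau)^2$ of its entries exceed $\tau/100$ in absolute value. Consider the event that some query or the output lies in $\Omega$ and has $|y_{ij}|>\tau/100$ at a pair that is unrevealed at that time. Its probability is at most $(K+1)nT(1100/\tau)^2/N$.

Outside this event, every query or output in $\Omega$ satisfies

$$t\le11\tau\sqrt K+1/100\le1/20.$$

Hence $B$ vanishes near all these points. By induction, the simulated and true runs coincide. ∎

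Suppose now that (7) implies $\bar q\ge\Delta$, where $0<\Delta\le1$. Since $f\ge-\Phi$, a large $N$ gives $\mathbb Ef(\hat x)\ge\Delta/2$. The same bound then holds for some fixed $J$. For each part of Theorem 4, it thus suffices to construct the pieces and find $\Delta$.

### B.3 Proof of Theorem 4(a)

Let $b(s)=(1-4s^2)_+^2$ and $v_0=0$. For $v\in\mathbb R^T$, define

$$H(v)=\sum_{j=1}^T\Big[1-b(v_{j-1})e^{-v_j^2}+(|v_j|-2)_+^2\Big].$$

Each variable occurs in at most two summands, so $\nabla H$ has a universal Lipschitz constant. Put $V=\|v\|_\infty$. Since $H\ge0=H(0)$, we get $H(v)=O(\|v\|^2)=O(TV^2)$. Since $sb'(s)\le0$, we also have

$$\langle\nabla H(v),v\rangle\ge\sum_j\Big[2b(v_{j-1})v_j^2e^{-v_j^2}+2|v_j|(|v_j|-2)_+\Big].$$

If $V\ge3$, this is at least $2V^2/3$. If $0<V<3$, take the first $j$ with $|v_j|\ge\min\{V,1/4\}$. Then $b(v_{j-1})\ge9/16$ and $|v_j|\ge V/12$, so the sum is at least $e^{-9}V^2/144$. Hence $\langle\nabla H,v\rangle\ge(c_0/T)H$ for a universal $c_0>0$.

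If $\theta\le c_0$, take $T=\lfloor c_0/\theta\rfloor$. Otherwise take $T=1$ and use $H(v)=v^2$ instead. In both cases $\langle\nabla H,v\rangle\ge\theta H$ and $T\ge c_0/(2\theta)$. Set

$$q_i=\tau^2H\big(1-y_{i1}/\tau,\dots,1-y_{iT}/\tau\big).$$

This function is regular and satisfies (6). If $|y_{ij'}|\le\tau/100$ for all $j'\ge j$, then all summands after the $j$-th equal $1$ near $y$. So Lemma 3 applies.

Each pair with $|y_{ij}|\le\tau/100$ contributes a summand of at least $1/2$. Under (7),

$$\bar q\ge\frac{\tau^2(nT-K)}{2n}\ge\frac1{4n},$$

which is at least a universal multiple of $\min\{1,1/(\theta K)\}$. ∎

### B.4 Proof of Theorem 4(b)

Take $T=1$, $G=\frac12\min\{\tau/\kappa^2,\sqrt\Phi\}$ and $v_i=\tau-y_i$. Set

$$q_i=Gv_i+\tfrac12v_i^2-\kappa^2G^2.$$

Then $q_i$ is regular and $q_i\ge-G^2\ge-\Phi/4$. Moreover,

$$\Gamma q_i=(1-\theta/2)v_i^2+\kappa Gv_i+\theta\kappa^2G^2\ge0,$$

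because the discriminant is $\kappa^2G^2(2\kappa^2-1)\le0$. Thus (6) holds. Lemma 3 applies, since $q_i$ involves only $J_{i1}$. Under (7),

$$\bar q\ge G\tau(1-t)-\kappa^2G^2\ge\frac{G\tau}3=\frac16\min\Big\{\frac1{\kappa^2n},\sqrt{\frac\Phi n}\Big\}.$$

Since $n=10^5K$, the claim follows. ∎

### B.5 Proof of Theorem 4(c)

In this construction, a move that lowers $f_i$ also shifts the nearest minimizer to a point where $f_i$ is larger. This weakens (2) exactly where the lookahead would use it.

Take $T=1$, so that $\tau\to0$ as $K\to\infty$. Let

$$C=\{y\ge0:\|y\|\le10\},\qquad P=\{y\in C:t\ge1\}.$$

Then $u\in P$ and $\operatorname{dist}(0,P)=1$. Let $B$ be a fixed smooth nondecreasing function of $t$ that equals $0$ for $t\le1/4$ and $1$ for $t\ge1/2$. Put

$$G=\min\{\sqrt\Phi/3,\alpha\sigma\},\qquad a=\frac G{10\alpha},\qquad\varepsilon=\frac{G\tau}{20\theta}.$$

Since $\beta\ge1$ and $\theta\le1/2$, we have $a\le\min\{G,\sigma\}/10$ and $\theta a\le G/30$.

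Define $\psi$ by $\psi(0)=0$ and $\psi'(s)=\min\{s_+-G,a\}$. Then

$$\psi(s)\ge\max\{-Gs,\,-G^2/2,\,as-G^2\}\ \text{ for all }s,\qquad\psi(s)\le as\ \text{ for }s\ge0.$$

With the linear function $\pi_i(y)=a(y_i-\tau t)$, define the regular functions

$$q_i=D^2+\varepsilon+\psi(y_i),\qquad W_i=D^2+\tfrac\Phi4(1-t)_+^2+\pi_i(y).$$

**The projection.** Let $y\in\Omega$. The optimality conditions give multipliers $\mu,\nu\ge0$ with

$$(1+\nu)p=(y+\mu u)_+,\qquad\mu(t(p)-1)=0,\qquad\nu(\|p\|-10)=0.$$

Note that $\|y_+-y\|\le D$. Taking the inner product of the first equation with $u$ gives $1\le t+D+\mu$. If $\mu>0$, it also gives $1+\nu\ge t+\mu\ge\mu-D$. If $\nu>0$, the inner product with $p$ gives $100\nu\le10D+\mu\le3.2+\nu$. Therefore

$$\nu\le\tfrac1{30},\qquad\mu\le2,\qquad\mu\ge0.3\ \text{ when }t\le\tfrac12. \tag{8}$$

**Conditions (G1) and (G4).** Where $0<B<1$, we have $0<t<t(p)$. There, $\langle\nabla B,y-p\rangle\le0$ and

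$$W_i-\Phi/2\le D^2+ay_i-\Phi/4\le q_i.$$

Elsewhere $\nabla B=0$. The functions $\pi_i$ average to zero and vanish at $u$, so $\bar W\ge0$ has zero set $P$ and $W_i(u)=0$. Since $y_i\ge-D$, for small $\tau$ we have

$$W_i\ge D^2-aD-11a\tau\ge-a^2/4-11a\tau\ge-\sigma^2.$$

**Condition (G3).** We have $\Gamma(D^2)\ge D^2$ and $\Gamma((1-t)_+^2)\ge0$. Linearity gives

$$\Gamma\pi_i+\alpha\pi_i(p)=\kappa\pi_i(y-p)+\beta\pi_i(p).$$

By (8), $p_i\le y_i+D+2\tau$, so $\pi_i(y-p)\ge-aD-12a\tau$. Also $W_i(p)=\pi_i(p)\ge-10a\tau$. For small $\tau$, it follows that

$$\Gamma W_i+\alpha W_i(p)\ge-a^2/4-(12+10\beta)a\tau\ge-\beta\sigma^2/2=-\theta\Phi/2.$$

Finally, $-\alpha W_i(p)\le G\tau\le2-\theta$.

**Condition (G2).** Clearly $q_i\ge-G^2/2\ge-\Phi/4$. If $B<1$, then $t<1/2$, and (8) gives

$$t(p)=1,\qquad p_i-y_i\ge\mu\tau-\nu p_i\ge0.3\tau-p_i/30.$$

Since $\Gamma(D^2)\ge0$, it suffices to show that

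$$Q:=\psi'(y_i)(y_i-p_i)-\theta\psi(y_i)+\frac G{10}(p_i-\tau)\ge\frac{G\tau}{20}.$$

There are three cases.

- If $y_i\le0$, the first two terms sum to $G(p_i-y_i)+\theta Gy_i\ge\frac G2(p_i-y_i)\ge0.15G\tau-Gp_i/60$. This suffices.
- If $0<y_i\le G/2$, then $\psi(y_i)\le0$ and $-\psi'(y_i)\in[G/2,G]$. The first two terms sum to at least $0.15G\tau-Gp_i/30$, which again suffices.
- If $y_i>G/2$, then $y_i-p_i=\nu p_i-\mu\tau$ and $y_i\le\frac{31}{30}p_i$. Using $|\psi'|\le G$ and $\theta\psi(y_i)\le Gy_i/30$, we obtain $Q\ge\frac{29}{900}Gp_i-2.1G\tau$. Since $p_i\ge15G/31$, this suffices for small $\tau$.

Lemma 2 now applies. So does Lemma 3, because $q_i$ involves only $J_{i1}$. Under (7),

$$\bar q\ge\varepsilon-G\tau t\ge(1-\theta)\varepsilon\ge\frac{G\tau}{40\theta}.$$

Since $\tau=(10^5K)^{-1/2}$, the claim follows. ∎

### B.6 Proof of Theorem 5

We use the construction with a unique minimizer, with $y\in\mathbb R^{1+n}$ and $u=e_0$. Put

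$$\varepsilon=\min\Big\{1,\max\Big\{\frac1{2\theta^2K},\frac{\sqrt\Phi}{34\,\theta\sqrt K}\Big\}\Big\},\qquad G=2\theta\varepsilon\sqrt K.$$

Then $G^2/2\le\varepsilon+\Phi/576\le2$. With $r=\|y-u\|$, set

$$q_i=r^\theta\Big(\varepsilon+G\frac{y_i}r+\frac{y_i^2}{2r^2}\Big).$$

The function $(1-B)q_i$ is regular. Since $q_i$ is homogeneous of degree $\theta$ about $u$, we have $\Gamma q_i=0$. Since $r\le12$ on $\Omega$, we also have $q_i\ge r^\theta(\varepsilon-G^2/2)\ge-\Phi/4$. Thus (6) holds.

With probability at least $1-K^2/n$, the sampled components have distinct first indices $i_0,\dots,i_{K-1}$. On this event, we claim that the first $k$ gradients lie in $V_k\times\{0\}$, where

$$V_k=\operatorname{span}\{e_{i_j}+c_ju:j<k\}\qquad\text{for some }|c_j|\le K^{-1/2}.$$

We argue by induction. By Cauchy–Schwarz, every $y\in V_k$ satisfies $y_0^2\le\sum_{i\ge1}y_i^2$. Hence $r^2\ge y_0^2+(1-y_0)^2\ge1/2$, and $B$ vanishes near $y$. For the new index $i=i_k$ we have $y_i=0$, so

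$$\nabla q_i(y)=\theta\varepsilon r^{\theta-2}y+Gr^{\theta-1}\Big(e_i-\frac{\theta\varepsilon}{Gr}u\Big),\qquad\frac{\theta\varepsilon}{Gr}\le K^{-1/2}.$$

The gradients of $\chi$ and $D^2$ are multiples of $y$, and the $z$-gradient is zero. This proves the claim.

On the same event, the output therefore has $r^\theta\ge1/2$. Either it lies outside $\Omega$ and $f\ge1$, or

$$f\ge\bar q\ge r^\theta\big(\varepsilon-G/\sqrt n\big)\ge\varepsilon/4$$

for large $n$. Since $f\ge-\Phi$ everywhere, a large enough $n$ gives $\mathbb Ef(\hat x)\ge\varepsilon/8$. ∎
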